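\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{defn}[thm]{\bf Definition}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}
\def\Ran{\mathcal R}
\def\Ker{\mathcal N}
\def\E{\mathbb E}
\def\wto{\rightharpoonup}

\begin{document}

\title{Perturbations of the Moore--Penrose metric generalized inverse without quasi--additivity: renormings of separable reflexive spaces and counterexamples in $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perturbation theory of the Moore--Penrose metric generalized inverse $T^M$ uses the expression $T^M(I+\delta TT^M)^{-1}$, whose existence is usually secured by assuming that $T^M$ is quasi--additive on the range of $\delta T$. We drop this assumption. For each $0<\theta<1$, every separable reflexive real Banach space has an equivalent strictly convex smooth norm such that $I+\delta TT^M$ is surjective and proper for every surjection $T$ defined on the space and every $\delta T$ with $\|T^M\|\|\delta T\|<\theta$. No constant larger than $1$ is possible. If the target space is renormed in the same way, the result holds for all $T$ with closed range, with $\theta^2/2$ in place of $\theta$. In the new norm, all metric projectors onto closed convex sets are Lipschitz with respect to the measure of noncompactness. The change of norm cannot be omitted: on every uniformly convex and uniformly smooth rearrangement invariant space on $[0,1]$ that is not a renorming of $L^2$, there is a surjection $T$ such that $I+\delta TT^M$ fails to have dense range for some arbitrarily small $\delta T$.
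\vspace{3mm}

\noindent{2020 {\it Mathematics Subject Classification\/}: Primary 47A05; Secondary 46B03, 46B20, 47H08}

\noindent{{\it Key words}: metric generalized inverse, perturbation, renorming, measure of noncompactness}
\end{abstract}

\section{Introduction}

In what follows $X$ and $Y$ are real Banach spaces, $B(X,Y)$ is the space of bounded linear operators between them, and $\Ker(T)$ and $\Ran(T)$ are the kernel and the range of $T$. Suppose that $T$ has a bounded linear generalized inverse $T^+$. The study of the perturbed operator $\bar T=T+\delta T$ then begins with the Banach lemma: $I_Y+\delta TT^+$ is invertible if $\|T^+\|\|\delta T\|<1$ (see \cite{Xue}). Outside Hilbert spaces, however, best approximate solutions of $Tx=b$ do not usually depend linearly on $b$. They are given by the metric generalized inverse of Nashed and Votruba \cite{NV}, whose single--valued form $T^M$ is due to H. Wang and Y. Wang \cite{WW}.

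Cao and Xue \cite{CX1} determined when $\bar T^M$ has the simplest expression $T^M(I_Y+\delta TT^M)^{-1}$, and applied this to the stability of operator equations. Their results assume that $T^M$ is quasi--additive on $\Ran(\delta T)$. This assumption makes $T^M\delta T$ linear, so that the Banach lemma applies; see also \cite{CX2,MSWZ}. A linearity assumption is still present in the recent iterative schemes of Math\'e and Hofmann \cite{MH}. The metric generalized inverse was introduced for nonlinear situations, so the following question is basic for the theory. If $\delta T$ is merely small, can the equation
\begin{equation}\label{main}
y+\delta TT^My=b
\end{equation}
be solved for every $b$? For surjective $T$, this asks whether the generalized orthogonal complement of $\Ker(T)$, added to $\Ker(\bar T)$, still fills $X$. In finite dimensions Brouwer's theorem gives a solution. In infinite dimensions the small norm of a nonlinear map is no guarantee, since Lipschitz maps of a ball need not have even approximate fixed points \cite{BS,LS}.

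We give an answer in three parts. The main one is positive. For $0<\theta<1$, every separable reflexive space has an equivalent strictly convex smooth norm for which
\[
\chi\big((I_X-\pi_K)D\big)\le\theta^{-1}\chi(D)
\]
for all closed convex sets $K\neq\emptyset$ and all bounded sets $D$ (Theorems \ref{renorm} and \ref{proj}). Here $\pi_K$ is the metric projector and $\chi$ is the Hausdorff measure of noncompactness. With such a norm on $X$, equation \eqref{main} has a nonempty compact set of solutions whenever $T$ is surjective and $\|T^M\|\|\delta T\|<\theta$. With such norms on both $X$ and $Y$, the same holds for all $T$ with closed range when $\|T^M\|\|\delta T\|<\theta^2/2$ (Theorem \ref{banach}). For stable perturbations this yields an expression for $\bar T^M$ without quasi--additivity.

Secondly, the norm does have to be changed in general. The usual norm of $\ell^p$, $1<p<\infty$, works with $\theta=1$. In $L^p[0,1]$, $1<p<\infty$, $p\ne2$, there is a surjection $T$ for which \eqref{main} can lack even approximate solutions, with $\delta T$ arbitrarily small. We prove this for all uniformly convex and uniformly smooth rearrangement invariant spaces on $[0,1]$ that are not renormings of $L^2$ (Theorem \ref{counter}).

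Thirdly, uniqueness cannot be gained in the same way. If $X$ is reflexive and strictly convex, and solutions of \eqref{main} are unique for all surjections $T$ and all small $\delta T$, then $X$ is isomorphic to a Hilbert space (Theorem \ref{unique}). This part is a short consequence of theorems of Lindenstrauss and Tzafriri.

\section{Preliminaries}

This section fixes the notation and states the known results that we use.

A set $K\subset X$ is Chebyshev if every $x\in X$ has exactly one nearest point $\pi_K(x)$ in $K$. In a reflexive strictly convex space all nonempty closed convex sets are Chebyshev.

\begin{defn}[\cite{WW}]
Let $T\in B(X,Y)$ have Chebyshev kernel and range. Its Moore--Penrose metric generalized inverse is the unique bounded homogeneous map $T^M\colon Y\to X$ with
\[
TT^MT=T,\quad T^MTT^M=T^M,\quad T^MT=I_X-\pi_{\Ker(T)},\quad TT^M=\pi_{\Ran(T)}.
\]
It is quasi--additive on $L\subset Y$ if $T^M(y+z)=T^My+T^Mz$ for all $y\in Y$ and $z\in L$.
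\end{defn}

Thus $T^M=T^M\pi_{\Ran(T)}$, and for $y\in\Ran(T)$ the vector $T^My$ is the solution of $Tx=y$ of least norm. Put $\|T^M\|=\sup_{\|y\|=1}\|T^My\|$, and let $\gamma(T)=\inf\{\|Tx\|:{\rm dist}(x,\Ker(T))=1\}$ be the reduced minimum modulus. Since $\|\pi_{\Ran(T)}\|\le2$, for $T\ne0$ we have
\begin{equation}\label{gamma}
\gamma(T)^{-1}\le\|T^M\|\le2\gamma(T)^{-1},
\end{equation}
with equality on the left if $T$ is surjective. If $F_X$ is the duality mapping of $X$, the generalized orthogonal decomposition theorem gives $\Ran(T^M)=F_X^{-1}(\Ker(T)^\perp)$; see \cite{CX1}.

We write $\wto$ for weak convergence. A norm has the Kadec--Klee property if $x_n\wto x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

\begin{lem}[cf. \cite{FG,Meg}]\label{fg}
The norm of a reflexive space is strictly convex and has the Kadec--Klee property if and only if the dual norm is Fr\'echet differentiable away from $0$. In this case the metric projectors onto nonempty closed convex sets are continuous.
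\end{lem}

For a bounded set $D$, let $\chi(D)$ be the infimum of those $\rho>0$ for which $D$ is covered by finitely many balls of radius $\rho$. Then $\chi(D)=0$ exactly when $D$ is relatively compact. Also $\chi(D+D')\le\chi(D)+\chi(D')$, and $\chi(SD)\le\|S\|\chi(D)$ for linear $S$. A continuous map is proper if preimages of compact sets are compact.

\begin{lem}[Darbo; see {\cite[Theorem 9.1]{Dei}}]\label{darbo}
Let $\Psi$ be a continuous map of a closed ball of a Banach space into itself. If there is $k<1$ with $\chi(\Psi D)\le k\chi(D)$ for all subsets $D$ of the ball, then $\Psi$ has a fixed point.
\end{lem}

\begin{lem}[Zippin \cite{Zip}]\label{zippin}
Every separable reflexive space is isomorphic to a subspace of a reflexive space with a Schauder basis.
\end{lem}

In a space with a basis, an interval $E\subset\mathbb N$ also denotes the corresponding coordinate projection. We write $P_m$ for the projection onto the first $m$ coordinates, $P_0=0$, $R_m=I-P_m$ and $Q_m=P_m-P_{m-1}$.

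Finally, we recall some facts on rearrangement invariant (r.i.) spaces on $[0,1]$. The norm of such a space depends only on the distribution of $|x|$, so the space can be realized on any standard nonatomic probability space.

\begin{lem}[cf. {\cite[Sections 1.f, 2.a, 2.b]{LT2}}]\label{ri}
Let $X$ be a uniformly convex and uniformly smooth r.i. space. Then so is $X^*$, with the pairing $\E[xw]$. In both spaces simple functions are dense and conditional expectations are contractions. For some $2<r<\infty$, both spaces lie between $L^r$ and $L^{r/(r-1)}$, with continuous inclusions.
\end{lem}

\section{A renorming theorem for the metric projectors of separable reflexive spaces}

We look for a norm that does not increase when the tail of a vector is replaced by any sufficiently smaller tail. Three lemmas are needed.

\begin{defn}
Let $Z$ have a Schauder basis and let $0<\theta\le1$. An equivalent norm $N$ on $Z$ is $\theta$--regular if $N(Ex)\le N(x)$ for every interval $E$, and
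\begin{equation}\label{reg}
N(P_mx+v)\le N(x)\quad\text{whenever } v=R_mv \text{ and } N(v)\le\theta N(R_mx).
\end{equation}
\end{defn}

\begin{lem}\label{basic}
Let $(Z,\|\cdot\|)$ have a basis and let $0<\theta<1$. Put
\[
N(x)=\sup\sum_{l=0}^{n}\theta^{l}\|E_lx\|,
\]
where the supremum is over all $n$ and all finite, possibly empty, intervals $E_0,\dots,E_n$ such that $E_l$ lies strictly to the left of $E_{l'}$ for $l<l'$. Then $N$ is a $\theta$--regular norm.
\end{lem}

\begin{proof}
If $C$ bounds the interval projections, then $\|x\|\le N(x)\le C(1-\theta)^{-1}\|x\|$. Intersecting each $E_l$ with $E$ shows that $N(Ex)\le N(x)$.

Let $v$ be as in \eqref{reg}, and fix $E_0,\dots,E_n$. If none of these intervals meets $[1,m]$, the corresponding sum for $P_mx+v$ is at most $N(v)\le N(x)$. Otherwise let $E_i$ be the last one that meets $[1,m]$. Then $E_lv=0$ for $l<i$, and $E_lP_mx=0$ for $l>i$. Writing $\Sigma=\sum_{l\le i}\theta^l\|E_lP_mx\|$, we get
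\[
\sum_l\theta^l\|E_l(P_mx+v)\|\le\Sigma+\theta^iN(v)\le\Sigma+\theta^{i+1}N(R_mx).
\]
The right side is at most $N(x)$. Indeed, in the definition of $N(x)$ we may use $E_0\cap[1,m],\dots,E_i\cap[1,m]$, followed by any admissible family of intervals in $(m,\infty)$.
\end{proof}

\begin{lem}\label{dual}
If $Z$ is reflexive and $N$ is $\theta$--regular, then the dual norm is $\theta$--regular for the dual basis.
\end{lem}

\begin{proof}
Given that the interval projections are contractions, \eqref{reg} is equivalent to the following statement: $P_m+R_mSR_m$ is a contraction for every $m$ and every operator $S$ on $(Z,N)$ of norm at most $\theta$. In one direction take $v=R_mSR_mx$. In the other, take $S$ of rank at most one with $SR_mx=v$. The statement passes to adjoints, and every operator on $Z^*$ is an adjoint.
\end{proof}

The next lemma shows that Kadec's classical renorming by tails (see \cite{DGZ}) costs arbitrarily little regularity.

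\begin{lem}\label{kadec}
Let $N$ be $\theta$--regular and let $0<\theta'<\theta$. Then there is a strictly convex $\theta'$--regular norm $N'$ with the Kadec--Klee property. It is Fr\'echet differentiable away from $0$ if $N$ is.
\end{lem}

\begin{proof}
Choose $0<\varepsilon<1$ so that $c=(1+\varepsilon)/(1-\varepsilon)$ satisfies $c\theta'\le\theta$, and set
\[
N'(x)^2=\sum_{j\ge0}\varepsilon^j\big(N(R_jx)^2+\varepsilon N(Q_{j+1}x)^2\big).
\]
Then $N^2\le N'^2\le cN^2$, and no term increases when an interval projection is applied to $x$.

Let $v=R_mv$ and $N'(v)\le\theta'N'(R_mx)$. Then $cN(v)^2\le\theta^2N(R_mx)^2$. Replace $x$ by $P_mx+v$. The terms with $j<m$ do not increase, by \eqref{reg} applied to $R_jx$. The terms with $j\ge m$ now have sum at most $\varepsilon^mcN(v)^2\le\varepsilon^mN(R_mx)^2$, which is at most their former sum. Hence $N'$ is $\theta'$--regular.

The square of each coordinate occurs with a positive weight, so $N'$ is strictly convex. Suppose that $x_n\wto x$ and $N'(x_n)\to N'(x)$. All terms of the series are weakly lower semicontinuous, so $N(R_jx_n)\to N(R_jx)$ for each $j$. Since $P_jx_n\to P_jx$, we get $\limsup_nN(x_n-x)\le2N(R_jx)$, which tends to $0$ as $j\to\infty$.

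If $N$ is Fr\'echet differentiable away from $0$, then $N^2$ is Fr\'echet differentiable everywhere. The differentiated series converges uniformly on bounded sets, which gives the last assertion.
\end{proof}

We next remove the reference to a basis.

\begin{defn}
Let $0<\theta\le1$. A space $X$ has property $({\rm P}_\theta)$ if it is separable, reflexive and strictly convex, has the Kadec--Klee property, and satisfies the following for all $x\in X$ and all weakly null sequences $(u_n)$, $(v_n)$:
\begin{enumerate}
\item[(a)] $\limsup\|x+v_n\|\le\limsup\|x+u_n\|$ if $\|v_n\|\le\theta\|u_n\|$ for all large $n$;
\item[(b)] $\limsup\|u_n\|\le\limsup\|x+u_n\|$.
\end{enumerate}
\end{defn}

Condition (b) is the nonstrict Opial condition. Property $({\rm P}_\theta)$ passes to closed subspaces.

\begin{thm}\label{renorm}
Let $X$ be separable and reflexive, and let $0<\theta<1$. Then $X$ has an equivalent Fr\'echet smooth norm with property $({\rm P}_\theta)$.
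\end{thm}

\begin{proof}
By Lemma \ref{zippin} we may assume that $X$ has a basis. Fix $\theta<\theta_1<\theta_2<1$. Lemma \ref{basic} gives a $\theta_2$--regular norm, and Lemma \ref{kadec} turns it into a strictly convex $\theta_1$--regular norm with the Kadec--Klee property. By Lemmas \ref{fg} and \ref{dual}, its dual norm is Fr\'echet smooth and $\theta_1$--regular. Apply Lemma \ref{kadec} to this dual norm. We obtain a $\theta$--regular norm on $X^*$ that is Fr\'echet smooth and strictly convex and has the Kadec--Klee property. By Lemmas \ref{fg} and \ref{dual} again, its dual norm $\|\cdot\|$ on $X$ has the same four properties.

It remains to check that $\theta$--regularity implies (a) and (b). Fix $m$. Then $P_mu_n\to0$ and $P_mv_n\to0$. If $\|v_n\|\le\theta\|u_n\|$ for large $n$, we can therefore find multiples $v_n'$ of $R_mv_n$ with $\|v_n'\|\le\theta\|R_mu_n\|$ and $v_n'-v_n\to0$. By \eqref{reg}, $\|P_mx+v'_n\|\le\|P_mx+R_mu_n\|$. Hence
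\[
\limsup\|x+v_n\|\le\limsup\|x+u_n\|+2\|R_mx\|.
\]
Similarly, $\|R_m(x+u_n)\|\le\|x+u_n\|$ gives $\limsup\|u_n\|\le\limsup\|x+u_n\|+\|R_mx\|$. Now let $m\to\infty$.
\end{proof}

The usual norm of $\ell^p$, $1<p<\infty$, is $1$--regular, so its closed subspaces have $({\rm P}_1)$. For $L^p$ we can keep the uniform geometry of the space.

\begin{prop}\label{lp}
For $1<p<\infty$ and $0<\theta<1$, the space $L^p[0,1]$ has an equivalent uniformly convex and uniformly smooth norm with property $({\rm P}_\theta)$.
\end{prop}

\begin{proof}
Write $1/p=(1-t)/r+t/2$ with $1<r<\infty$ and $0<t<1$. We use the Haar basis. Let $Z_0$ be complex $L^r$ with the norm of Lemma \ref{basic}, whose proof does not depend on the scalars, and let $Z_1$ be complex $L^2$. Both norms are $\theta$--regular. The complex interpolation space $Z_t=[Z_0,Z_1]_t$ is $L^p$ with an equivalent norm, and $Z_t^*=[Z_0^*,Z_1^*]_t$ isometrically \cite[Chapters 4, 5]{BL}. Both $Z_t$ and $Z_t^*$ are uniformly convex, because one endpoint is \cite{CR}.

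The interval projections are contractions on $Z_t$. By \eqref{reg} and convexity, the trilinear map
\[
\big((\lambda,v),(\mu,g),x\big)\longmapsto\lambda\mu P_mx+\theta g(R_mx)R_mv
\]
from $(\mathbb C\oplus_\infty Z_i)\times(\mathbb C\oplus_\infty Z_i^*)\times Z_i$ to $Z_i$ has norm at most $1$ for $i=0,1$. By multilinear interpolation \cite[Theorem 4.4.1]{BL}, the same holds for $i=t$. Taking $\lambda=\mu=1$ and a functional $g$ that norms $R_mx$, we get \eqref{reg} in $Z_t$. Restrict the norm to real functions and use the last paragraph of the preceding proof.
\end{proof}

\begin{lem}\label{chi}
If $X$ has $({\rm P}_\theta)$ and $D\subset X$ is bounded and nonempty, then
\[
\chi(D)=\sup\{\limsup\|x_n-x\| : x_n\in D,\ x_n\wto x\}.
\]
In particular, $\chi(D)$ has the same value in every closed subspace containing $D$.
\end{lem}

\begin{proof}
This is a standard consequence of the Opial condition. Let $(d_i)$ be dense in $X$ and let $\rho<\chi(D)$. Choose $x_n\in D$ with $\|x_n-d_i\|>\rho$ for $i\le n$. A subsequence converges weakly to some $x$, and $\liminf\|x_n-x\|\ge\rho$ by density. Conversely, let $x_n\in D$, $x_n\wto x$ and $\rho>\chi(D)$. Pass to a subsequence that realizes the upper limit and lies in one ball of radius $\rho$, with center $y$. By (b), $\lim\|x_n-x\|\le\limsup\|x_n-y\|\le\rho$.
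\end{proof}

\begin{thm}\label{proj}
Let $X$ have $({\rm P}_\theta)$. For every nonempty closed convex $K\subset X$ and every bounded $D\subset X$,
\[
\chi\big((I_X-\pi_K)D\big)\le\theta^{-1}\chi(D),\qquad \chi(\pi_KD)\le2\theta^{-1}\chi(D).
\]
\end{thm}

\begin{proof}
Let $x_n\in D$ and suppose that $x_n-\pi_Kx_n=x'+v_n$ with $v_n\wto0$. By Lemma \ref{chi}, the first inequality will follow from $\limsup\|v_n\|\le\theta^{-1}\chi(D)$. Passing to a subsequence that realizes this upper limit, we may assume that $x_n=x+u_n$ with $u_n\wto0$, and that $\|u_n\|$, $\|v_n\|$ and $\|x'+v_n\|$ converge. Put $L=\lim\|x'+v_n\|$. The point $x-x'$ is the weak limit of $\pi_Kx_n$, so it lies in $K$. Therefore
\[
\|x'+v_n\|=\|x_n-\pi_Kx_n\|\le\|x_n-(x-x')\|=\|x'+u_n\|.
\]
Suppose that $\lambda\lim\|u_n\|<\theta\lim\|v_n\|$ for some $\lambda>1$. Then (a) gives $\limsup\|x'+\lambda u_n\|\le L$, and by convexity
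\[
L\le\limsup\|x'+u_n\|\le(1-\lambda^{-1})\|x'\|+\lambda^{-1}L.
\]
So $L\le\|x'\|$. The Kadec--Klee property then forces $v_n\to0$, a contradiction. Hence $\theta\lim\|v_n\|\le\lim\|u_n\|\le\chi(D)$.

The second inequality follows from $\pi_KD\subset D-(I_X-\pi_K)D$.
\end{proof}

\begin{rem}
Condition (a) is a counterpart of Kalton's property (M) \cite{Kal}. Property (M) says that $\limsup\|x+u_n\|$ depends on $x$ only through $\|x\|$. It is a strong isomorphic restriction; for example, $L^p[0,1]$ with $p\ne2$ has no equivalent norm with (M) \cite{Kal}. Condition (a) compares two tails instead and allows the loss of a factor $\theta$. By Theorem \ref{renorm}, it is then no isomorphic restriction on a separable reflexive space. The formula in Lemma \ref{basic} combines two familiar devices: geometric weights, as in Day's norm (see \cite{DGZ}), and sums over successive intervals, as in norms of Tsirelson type.
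\end{rem}

\section{The expression of the metric generalized inverse of the perturbed operator without quasi--additivity}

We can now prove the substitute for the Banach lemma.

\begin{thm}\label{banach}
Let $X$ have $({\rm P}_\theta)$, and let $T\in B(X,Y)$ be nonzero with closed range. Assume one of the following:
\begin{enumerate}
\item[$(1)$] $T$ is surjective, and $k=\theta^{-1}\gamma(T)^{-1}$;
\item[$(2)$] $Y$ has $({\rm P}_\theta)$, and $k=2\theta^{-2}\gamma(T)^{-1}$.
\end{enumerate}
If $\delta T\in B(X,Y)$ and $k\|\delta T\|<1$, then $I_Y+\delta TT^M$ and $I_X+T^M\delta T$ are continuous, surjective and proper. In particular, this holds if $\|T^M\|\|\delta T\|<\theta$ in case $(1)$, and if $\|T^M\|\|\delta T\|<\theta^2/2$ in case $(2)$.
\end{thm}

\begin{proof}
In both cases $T^M$ exists, and $\|T^M\|\le k$ by \eqref{gamma}. Convergent sequences in $\Ran(T)$ lift to convergent sequences in $X$. So the identities $T^MT=I_X-\pi_{\Ker(T)}$ and $T^M=T^M\pi_{\Ran(T)}$, together with Lemma \ref{fg}, show that $T^M$ is continuous. We claim that
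\begin{equation}\label{kset}
\chi(T^MD)\le k\chi(D)\quad\text{for all bounded } D\subset Y.
\end{equation}

In case (1), suppose that $D$ is covered by finitely many balls of radius $\rho$. Then $D\subset TD'$, where $D'$ is a finite union of balls of radius $\rho/\gamma(T)$. Thus $T^MD\subset(I_X-\pi_{\Ker(T)})D'$, and Theorem \ref{proj} gives \eqref{kset}. In case (2), Theorem \ref{proj} and Lemma \ref{chi} give $\chi(\pi_{\Ran(T)}D)\le2\theta^{-1}\chi(D)$, with the left side computed in $\Ran(T)$. Now apply case (1) to $T\colon X\to\Ran(T)$.

Put $q=k\|\delta T\|<1$. For $b\in Y$, the map $y\mapsto b-\delta TT^My$ sends the closed ball of radius $\|b\|/(1-q)$ about $0$ into itself. By \eqref{kset} and Lemma \ref{darbo} it has a fixed point, which solves \eqref{main}.

Let $K\subset Y$ be compact and let $D$ be its preimage under $I_Y+\delta TT^M$. Then $D$ is closed and bounded, and $D\subset K-\delta TT^MD$. Hence $\chi(D)\le q\chi(D)$, so $D$ is compact. The same arguments apply to $I_X+T^M\delta T$. The last assertion follows from \eqref{gamma}.
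\end{proof}

Under these hypotheses the simplest expression
\[
\Phi(b)=\{T^My: y+\delta TT^My=b\}
\]
is a nonempty compact set for every $b\in Y$. By properness, any sequence whose residuals in \eqref{main} tend to zero has a subsequence converging to an exact solution.

\begin{cor}\label{formula}
Under the hypotheses of Theorem \ref{banach}, put $\bar T=T+\delta T$. The following are equivalent:
\begin{enumerate}
\item[$(1)$] the perturbation is stable, that is, $\Ran(\bar T)\cap\Ker(T^M)=\{0\}$;
\item[$(2)$] $\bar Tx=b$ for all $b\in\Ran(\bar T)$ and all $x\in\Phi(b)$.
\end{enumerate}
In this case $X=\Ker(\bar T)+F_X^{-1}(\Ker(T)^\perp)$, the inverse $\bar T^M$ exists, and
\[
\bar T^M=(I_X-\pi_{\Ker(\bar T)})\,T^M(I_Y+\delta TT^M)^{-1}\,\pi_{\Ran(\bar T)},
\]
where every choice of a value of $(I_Y+\delta TT^M)^{-1}$ gives the same result.
\end{cor}

\begin{proof}
If $y$ solves \eqref{main}, then $b-\bar TT^My=y-\pi_{\Ran(T)}y\in\Ker(T^M)$. This proves $(1)\Rightarrow(2)$. If $b\in\Ran(\bar T)\cap\Ker(T^M)$, then $y=b$ solves \eqref{main}. So $0\in\Phi(b)$, and (2) gives $b=0$.

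Assume (2). For $z\in X$ and $x\in\Phi(\bar Tz)$ we have $z-x\in\Ker(\bar T)$ and $x\in\Ran(T^M)$, which gives the decomposition. Also $\|x\|\le k(1-k\|\delta T\|)^{-1}\|\bar Tz\|$, so $\Ran(\bar T)$ is closed. If $T$ is surjective, then so is $\bar T$, because $\bar TT^M=I_Y+\delta TT^M$. Hence $\bar T^M$ exists in both cases of Theorem \ref{banach}. Finally, for $b\in Y$ and $x\in\Phi(\pi_{\Ran(\bar T)}b)$,
\[
\bar T^Mb=\bar T^M\pi_{\Ran(\bar T)}b=\bar T^M\bar Tx=(I_X-\pi_{\Ker(\bar T)})x.\qedhere
\]
\end{proof}

\begin{rem}
In \cite[Lemma 3.1]{CX1}, taken from \cite{CX2}, the existence of $\Phi$ and the implication $(1)\Rightarrow(2)$ are obtained when $T^M$ is quasi--additive on $\Ran(\delta T)$ and $\|T^M\delta T\|<1$. Here one pair of norms serves for all $T$ with closed range and all small $\delta T$. The constant in case (1) of Theorem \ref{banach} is optimal up to the factor $\theta$. Indeed, for a surjection $\gamma(T)=\inf_{\|g\|=1}\|T^*g\|$. So there are rank one perturbations, of norm arbitrarily close to $\gamma(T)$, for which $\bar T$ is not surjective. Then $I_Y+\delta TT^M=\bar TT^M$ is not surjective either.
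\end{rem}

The next result explains why $\Phi$ must be allowed to have several values.

\begin{thm}\label{unique}
Let $T\ne0$ be such that $T^M$ exists, and let $\Lambda\in(0,\infty]$ be the Lipschitz constant of $T^M$. Then
\[
\inf\{\|\delta T\|: I_Y+\delta TT^M\text{ is not injective}\}=1/\Lambda.
\]
If $X$ is reflexive and strictly convex, and this infimum is positive for every nonzero surjection $T$ on $X$, then $X$ is isomorphic to a Hilbert space.
\end{thm}

\begin{proof}
If $\Lambda\|\delta T\|<1$, the map is bijective by the contraction principle. Conversely, let $x=T^My-T^My'\ne0$. There is a rank one operator $\delta T$ of norm $\|y-y'\|/\|x\|$ with $\delta Tx=y'-y$. Then $y$ and $y'$ have the same image under $I_Y+\delta TT^M$. This proves the formula.

Under the last hypothesis, apply the formula to the quotient map $T\colon X\to X/L$, where $L$ is a proper closed subspace. It shows that $\pi_L=I_X-T^MT$ is a Lipschitz retraction onto $L$. A reflexive subspace that is a Lipschitz retract is complemented \cite{Lin}. A space whose closed subspaces are all complemented is isomorphic to a Hilbert space \cite{LT1}.
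\end{proof}

\section{Instability of the operator equation in rearrangement invariant spaces}

Throughout this section $X$ is a uniformly convex and uniformly smooth r.i. space on $[0,1]$ that is not $L^2$ with an equivalent norm. Put $Z=X^*$ and $J=F_X^{-1}\colon Z\to X$, which is single--valued and continuous. Let $H$ be a Hilbert space with norm $|\cdot|$ and orthonormal basis $e=e_0,e_1,e_2,\dots$, and let $H\otimes H$ be the Hilbert tensor product.

The first lemma is modelled on Kakutani's shift without fixed points \cite{Kak}. Using a tensor square instead of a linear shift lets us exclude approximate solutions too.

\begin{lem}\label{tensor}
For each $0<\rho<1$ there are $\eta>0$ and a linear contraction $V\colon H\otimes H\to e^\perp$ such that, for all $u\in H$ and $\lambda\in\mathbb R$,
\[
|u-e-\lambda V(u\otimes u)|\le\eta\quad\Longrightarrow\quad|\lambda|\le2\ \text{ and }\ |V(u\otimes u)|\le3\rho.
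\]
\end{lem}

\begin{proof}
Let $0<\eta\le\rho/10$, to be fixed below. Put $V(e\otimes e)=2\eta e_1$ and $V(e_i\otimes e_l)=e_{2^i3^l}$ for $(i,l)\ne(0,0)$. Suppose that the hypothesis holds. Write $u=ce+u'$ with $u'\perp e$, and put $a=|u'|$. Then $|c-1|\le\eta$ and
\[
|V(u\otimes u)|=\omega(a),\qquad\text{where }\ \omega(t)=(4\eta^2c^4+2c^2t^2+t^4)^{1/2}.
\]
We have $|\lambda|\omega(a)\le a+\eta$ and $\omega(a)\ge\max(a,\eta)$, so $|\lambda|\le2$. Since $\omega(\rho)\le3\rho$, it remains to show that $a\le\rho$.

Suppose that $a>\rho$. Then $|\lambda|\le(1+\eta/\rho)(2c^2+\rho^2)^{-1/2}$. The resulting bound for $|\lambda|\omega(\rho/2)+\eta$ tends to
\[
\frac\rho2\Big(\frac{2+\rho^2/4}{2+\rho^2}\Big)^{1/2}<\frac\rho2
\]
as $\eta\to0$, uniformly for $|c-1|\le\eta$. So we can fix $\eta$, depending only on $\rho$, such that $|\lambda|\omega(\rho/2)+\eta\le\rho/2$.

Let $a_m$ be the norm of the part of $u'$ on $e_1,\dots,e_m$, with $a_0=0$. The coordinates of $V(u\otimes u)$ of index at most $m+1$ involve only the coordinates of $u$ of index at most $m$. Hence $a_{m+1}\le|\lambda|\omega(a_m)+\eta$. By induction $a_m\le\rho/2$ for all $m$, which contradicts $a>\rho$.
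\end{proof}

The next two lemmas will be used to produce the tensor square from $T^M$ and then to amplify it.

\begin{lem}\label{nonlin}
\begin{enumerate}
\item[$(1)$] For $w\in Z$ we have $Jw=\psi(w)$, where $\psi$ is an odd Borel function that depends only on the distribution of $w$.
\item[$(2)$] Let $s'$ be uniform on $[0,1]$ and let $\xi_1,\xi_2,\xi_3$ be standard Gaussian variables, all independent. There are bounded functions $f=f(s')$ and $\phi=\phi(s',\xi_1)$ such that $w^0=f+\xi_1+\xi_2+\xi_3$ satisfies
\[
\E[Jw^0\,\phi\,(\xi_3^2-1)]=1,\qquad\kappa:=\E[Jw^0\,\xi_2]=\E[Jw^0\,\xi_3]>0.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) The function ${\rm sgn}(w)\,\E\big[{\rm sgn}(w)Jw\,\big|\,|w|\big]$ has the form $\psi(w)$ with $\psi$ odd. Its norm is at most $\|Jw\|$, and its pairing with $w$ equals that of $Jw$. By strict convexity it equals $Jw$. If $\tilde w$ has the distribution of $w$, then the norms of $\tilde w$ and $\psi(\tilde w)$ and their pairing are the same as for $w$. So $J\tilde w=\psi(\tilde w)$.

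(2) Suppose that $Jf$ is a multiple of $f$ for every bounded $f$. Then the derivative of $\|\cdot\|_Z$ vanishes along the $L^2$--unit circle of every two--dimensional space of bounded functions. So $\|\cdot\|_Z$ is a multiple of $\|\cdot\|_2$, which is excluded. Thus $f$ and $Jf$ are linearly independent for some bounded $f=f(s')$. After replacing $f$ by a large multiple, the continuity and homogeneity of $J$ show that $w^0$ and $Jw^0=\psi(w^0)$ are linearly independent too.

Put $S=(\xi_1+\xi_2+\xi_3)/\sqrt3$, and let $H_m$ be the monic Hermite polynomials. Suppose that $\E[\psi(w^0)H_m(S)\mid s']=0$ for all $m\ge2$. By Lemma \ref{ri} and the density of polynomials in Gaussian $L^r$, the function $t\mapsto\psi(f(s')+\sqrt3\,t)$ is then affine almost everywhere, for almost every $s'$. Being odd, $\psi$ is linear almost everywhere. Since $w^0$ has a density, this is a contradiction.

So the conditional expectation above is nonzero for some $m\ge2$. The generating function of the Hermite polynomials gives
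\[
\E[H_{m-2}(\xi_1)H_2(\xi_3)\mid S]=3^{-m/2}H_m(S).
\]
Hence $\E[\psi(w^0)(\xi_3^2-1)\mid s',\xi_1]\ne0$. Take for $\phi$ a suitable multiple of its sign.

The two expressions for $\kappa$ agree by symmetry. The vector $w^0-\xi_2$ is the midpoint of $w^0$ and $w^0-2\xi_2$, which are distinct and have equal norms. So $\|w^0-\xi_2\|<\|w^0\|$, and $\kappa=\|w^0\|^2-\E[Jw^0(w^0-\xi_2)]>0$.
\end{proof}

For a simple function $g$ on $[0,1]$ put $\nu(g)=\|g(s)\xi\|_Z$, where $s$ is uniform and $\xi$ is an independent standard Gaussian variable.

\begin{lem}\label{ampl}
There are nonzero simple functions $g_j,h_j$ supported in $(2^{-j},2^{1-j}]$, $j\ge1$, such that
\[
0\le g_j\le1,\qquad\int g_jh_j=\int g_j^2,\qquad\nu(h_j)\le j^{-2}\nu(g_j).
\]
\end{lem}

\begin{proof}
The norm $\nu$ is a rearrangement invariant lattice norm. Suppose that it is equivalent to $\|\cdot\|_2$ on the simple functions supported in the $j$th interval. Cutting $[0,1]$ into $2^j$ equal pieces, we find $c\|g\|_2\le\nu(g)\le C\|g\|_2$ for all simple $g$, with $c>0$. Conditioning on $s$ gives $\|g\|_Z\,\E|\xi|\le\nu(g)$, so $\|\cdot\|_Z\le C'\|\cdot\|_2$. Therefore
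\[
c\|g\|_2\le\nu(g)\le t\|g\|_Z+C'\|g\|_2\,\|\xi1_{\{|\xi|>t\}}\|_2\qquad(t>0).
\]
For large $t$ this shows that $\|\cdot\|_Z$ is equivalent to $\|\cdot\|_2$, which is excluded.

Hence there are simple $m,m'\ge0$ supported in the $j$th interval with $\|m\|_2=\|m'\|_2=1$ and $2\nu(m)\le j^{-2}\nu(m')$. Take $g_j=\sigma(m+m')$ and $h_j=2\sigma m$, with $\sigma>0$ small.
\end{proof}

\begin{thm}\label{counter}
Let $X$ be a uniformly convex and uniformly smooth r.i. space on $[0,1]$ that is not $L^2$ with an equivalent norm. Then there is a quotient map $T\colon X\to Y$ with the following property. For every $\varepsilon>0$ there is $\delta T\in B(X,Y)$ with $\|\delta T\|<\varepsilon$ such that neither $I_Y+\delta TT^M$ nor $I_X+T^M\delta T$ has dense range.
\end{thm}

\begin{proof}
{\it Step 1: the operator $T$.} Realize $X$ on a product probability space with the following independent coordinates: uniform variables $s,s'$; standard Gaussian variables $\xi_0,\xi_1,\xi_2$; and isonormal Gaussian processes $G_0,G_1,\dots$ on $H$. Thus $G_j(a)$ is linear in $a$ and has variance $|a|^2$. Take $f,\phi,w^0,\kappa$ from Lemma \ref{nonlin}, with $\xi_3=G_0(e)$, and write $Jw^0=\psi(w^0)$. Regard $g_j$ and $h_j$ as functions of $s$. Put $g_0=1$ and $\kappa_j=\kappa\int g_j^2$ for $j\ge0$.

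Let $W\subset Z$ be the closed span of all elements of $Z$ that depend only on $(s,s',\xi_1,\xi_2)$, together with all $g_jG_j(a)$, where $j\ge0$ and $a\in H$. Put $Y=W^*$ and let $T\colon X\to Y$ be the restriction map. It is a quotient map. So $T^M$ is continuous, $\|T^M\|=1$ and $\Ran(T^M)=J(W)$.

The change of sign $G_j\mapsto-G_j$ preserves the measure. Hence every $w\in W$ can be written uniquely as
\begin{equation}\label{split}
w=g_jG_j(a_j(w))+w',\qquad\text{with }\ \nu(g_j)|a_j(w)|\le\|w\|,
\end{equation}
where $w'$ does not depend on the coordinate $G_j$. Define linear maps $z_j\colon Y\to H$ and $\iota_j\colon H\to Y$ for $j\ge0$, maps $B_j\colon X\to H$ for $j\ge1$, and $A\colon X\to H\otimes H$ by
\begin{gather*}
\langle z_jy,a\rangle=\kappa_j^{-1}y(g_jG_j(a)),\qquad(\iota_ja)(w)=\kappa_j\langle a,a_j(w)\rangle,\\
\langle B_jx,a\rangle=\kappa_j^{-1}\E[x\,h_jG_j(a)],\\
\langle Ax,a\otimes a'\rangle=\E\big[x\,\phi\,\big(G_0(a)G_0(a')-\langle a,a'\rangle\big)\big].
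\end{gather*}
These maps are bounded. For $A$ this follows from $L^r\subset Z$ and the equivalence of the $L^2$ and $L^r$ norms on Gaussian polynomials of degree two \cite[Theorem 5.10]{Jan}. Moreover, $z_j\iota_j=I_H$, $z_i\iota_j=0$ for $i\ne j$, and
\begin{equation}\label{small}
\|\iota_j\|\,\|B_j\|\le\nu(h_j)/\nu(g_j)\le j^{-2}\qquad(j\ge1).
\end{equation}
From now on fix $j\ge1$ such that $(\|A\|+3\|\iota_0\|)/j<\min(\varepsilon,1/2)$.

{\it Step 2: two components of $T^M$.} Let $y\in Y$, and write $x=T^My=Jw$ with $w\in W$. Let $d$ be a unit vector such that $a_0(w)\in\mathbb Rd$. By \eqref{split} and Lemma \ref{nonlin}(1), $x$ depends on the coordinate $G_0$ only through $G_0(d)$. We have
\begin{gather*}
\E[G_0(a)\mid G_0(d)]=\langle a,d\rangle G_0(d),\\
\E[G_0(a)G_0(a')-\langle a,a'\rangle\mid G_0(d)]=\langle a,d\rangle\langle a',d\rangle(G_0(d)^2-1).
\end{gather*}
Since $y=Tx$, it follows that $z_0y\in\mathbb Rd$ and $Ax\in\mathbb R\,d\otimes d$. In the same way, $z_jy$ and $B_jx$ are multiples of any unit vector $d'$ with $a_j(w)\in\mathbb Rd'$. So on the open set where $z_0y\ne0$ and $z_jy\ne0$ there are continuous real functions $\lambda$ and $\mu$ with
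\begin{equation}\label{mult}
AT^My=\lambda(y)\,z_0y\otimes z_0y,\qquad B_jT^My=\mu(y)\,z_jy.
\end{equation}

{\it Step 3: the right--hand side $b$.} Put
\[
\zeta=\sqrt{1-g_j^2}\;\xi_2+g_jG_j(e),\qquad\zeta'=-g_j\xi_2+\sqrt{1-g_j^2}\;G_j(e).
\]
These are independent standard Gaussian variables, jointly independent of $(s,s',\xi_1,G_0)$. The function $w^1=f+\xi_1+\zeta+G_0(e)$ lies in $W$ and has the distribution of $w^0$, so $Jw^1=\psi(w^1)$. Also $a_0(w^1)=a_j(w^1)=e$. Since $G_j(e)=g_j\zeta+(1-g_j^2)^{1/2}\zeta'$, we have
\[
\E[\psi(w^1)\,h(s)\,G_j(e)]=\kappa\int hg_j\quad\text{for every simple } h.
\]
Let $b=TJw^1$, so that $T^Mb=Jw^1$. By Step 2 and Lemmas \ref{nonlin} and \ref{ampl},
\begin{equation}\label{base}
z_0b=z_jb=e,\qquad\lambda(b)=\mu(b)=1.
\end{equation}

{\it Step 4: the perturbation.} Let $\Pi$ be the orthogonal projection onto $e^\perp$, and put $t=(j\|\iota_j\|)^{-1}$. For a small $\rho$, to be chosen, take $V$ and $\eta$ from Lemma \ref{tensor} and set
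\[
\Delta=-t\,\iota_jVA-3t^{-1}\iota_0\Pi B_j.
\]
By \eqref{small}, $\|\Delta\|\le(\|A\|+3\|\iota_0\|)/j<\min(\varepsilon,1/2)$.

Suppose that $y+\Delta T^My=b+\delta b$, with $\|\delta b\|$ small. Below, $C$ denotes constants independent of $\rho$, $y$ and $\delta b$. We have $\|y\|\le2\|b+\delta b\|\le C$. Put $u=z_0y$ and $v=z_jy$. Applying $z_0$ and $z_j$ to the equation, we get
\[
u=e+z_0\delta b+3t^{-1}\Pi B_jT^My,\qquad v=e+z_j\delta b+tVAT^My.
\]
The last term in each identity is orthogonal to $e$, so $|u|,|v|\ge1/2$ when $\delta b$ is small. Thus \eqref{mult} applies, and it shows that $|\lambda(y)|,|\mu(y)|\le C$. It also gives
\[
u=e+z_0\delta b+3t^{-1}\mu(y)\Pi v,\qquad\Pi v=\Pi z_j\delta b+t\lambda(y)V(u\otimes u).
\]
Therefore
\[
|u-e-3\lambda(y)\mu(y)V(u\otimes u)|\le C\|\delta b\|.
\]
If $C\|\delta b\|\le\eta$, Lemma \ref{tensor} yields
\begin{equation}\label{contra}
|\lambda(y)\mu(y)|\le2/3,\qquad|V(u\otimes u)|\le3\rho.
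\end{equation}
The original equation reads
\[
y-b=\delta b+t\lambda(y)\,\iota_jV(u\otimes u)+3t^{-1}\mu(y)\,\iota_0\Pi v.
\]
So the second inequality in \eqref{contra} gives $\|y-b\|\le C(\rho+\|\delta b\|)$. By \eqref{base}, we have $\lambda\mu>2/3$ on a neighborhood of $b$ that does not depend on $\rho$. If first $\rho$ and then $\|\delta b\|$ are small enough, this contradicts the first inequality in \eqref{contra}. For such a $\rho$, the range of $I_Y+\Delta T^M$ misses a ball about $b$.

{\it Step 5: the second map.} Put $\delta Tx=\Delta x+\tau\,\E[x\xi_0]\,b$, where $\tau>0$ is so small that $\|\delta T\|<\min(\varepsilon,1/2)$. Elements of $J(W)$ do not depend on $\xi_0$, so $\delta TT^M=\Delta T^M$. Also $\Delta\xi_0=0$, so $\delta T(\xi_0/\tau)=b$. Since
\[
\delta T(I_X+T^M\delta T)=(I_Y+\delta TT^M)\delta T,
\]
the point $\xi_0/\tau$ is not in the closure of the range of $I_X+T^M\delta T$.
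\end{proof}

\begin{cor}
Let $1<p<\infty$, $p\ne2$, and let $X=L^p[0,1]$ with its usual norm. There are a surjection $T\in B(X,X)$ and surjections $T_n\to T$ in $B(X,X)$ such that $\Ker(T_n)+F_X^{-1}(\Ker(T)^\perp)$ is not dense in $X$ for any $n$.
\end{cor}

\begin{proof}
Let $q=p/(p-1)$. The $g_j$, $j\ge1$, have disjoint supports, so the space $W$ above is isomorphic to $L^q\oplus\ell^2\oplus\ell^q(\ell^2)$. This sum is isomorphic to $L^q$ by Pe\l czy\'nski's decomposition method. Thus $Y$ is isomorphic to $X$, and we may compose all the operators with a fixed isomorphism. For the perturbations in the proof of Theorem \ref{counter}, $\bar T$ is surjective, because $\|\delta T\|<\gamma(T)=1$. It maps $\Ker(\bar T)+\Ran(T^M)$ onto the range of $\bar TT^M=I_Y+\delta TT^M$, which is not dense.
\end{proof}

\begin{rem}
The failure of dense range for $I_Y+\delta TT^M$ persists for all perturbations close enough to the one constructed. Indeed, approximate solutions of \eqref{main} stay in a bounded set, so a small change of $\delta T$ changes their residuals only slightly. On the other hand, Proposition \ref{lp} gives a uniformly convex and uniformly smooth norm on $L^p$ for which Theorem \ref{banach} holds. For $p\ne2$, Theorem \ref{counter} shows that no such norm is rearrangement invariant.
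\end{rem}

\begin{rem}
We have not characterized the norms for which \eqref{main} is solvable for all small $\delta T$. We also do not know whether separability can be dropped from the renorming result, or whether the factor $2$ in case (2) of Theorem \ref{banach} is needed.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BS} Y. Benyamini and Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983), 439--445.

\bibitem{BL} J. Bergh and J. L\"ofstr\"om, Interpolation Spaces. An Introduction, Springer, 1976.

\bibitem{CX1} J. Cao and Y. Xue, Perturbations and expressions of the Moore--Penrose metric generalized inverses and applications to the stability of some operator equations, arXiv:1302.2946.

\bibitem{CX2} J. Cao and Y. Xue, Perturbation analysis of bounded homogeneous generalized inverses on Banach spaces, arXiv:1302.3965.

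\bibitem{CR} M. Cwikel and S. Reisner, Interpolation of uniformly convex Banach spaces, Proc. Amer. Math. Soc. 84 (1982), 555--559.

\bibitem{Dei} K. Deimling, Nonlinear Functional Analysis, Springer, 1985.

\bibitem{DGZ} R. Deville, G. Godefroy and V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, 1993.

\bibitem{FG} K. Fan and I. Glicksberg, Some geometric properties of the spheres in a normed linear space, Duke Math. J. 25 (1958), 553--568.

\bibitem{Jan} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

\bibitem{Kak} S. Kakutani, Topological properties of the unit sphere of a Hilbert space, Proc. Imp. Acad. Tokyo 19 (1943), 269--271.

\bibitem{Kal} N. J. Kalton, M-ideals of compact operators, Illinois J. Math. 37 (1993), 147--169.

\bibitem{LS} P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985), 633--639.

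\bibitem{Lin} J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964), 263--287.

\bibitem{LT1} J. Lindenstrauss and L. Tzafriri, On the complemented subspaces problem, Israel J. Math. 9 (1971), 263--269.

\bibitem{LT2} J. Lindenstrauss and L. Tzafriri, Classical Banach Spaces II. Function Spaces, Springer, 1979.

\bibitem{MSWZ} H. Ma, S. Sun, Y. Wang and W. Zheng, Perturbations of Moore--Penrose metric generalized inverses of linear operators in Banach spaces, Acta Math. Sin. (Engl. Ser.) 30 (2014), 1109--1124.

\bibitem{MH} P. Math\'e and B. Hofmann, Regularization of the metric generalized inverse in Banach spaces and the dichotomy phenomenon, arXiv:2606.26730.

\bibitem{Meg} R. E. Megginson, An Introduction to Banach Space Theory, Springer, 1998.

\bibitem{NV} M. Z. Nashed and G. F. Votruba, A unified approach to generalized inverses of linear operators: II. Extremal and proximal properties, Bull. Amer. Math. Soc. 80 (1974), 831--835.

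\bibitem{WW} H. Wang and Y. Wang, Metric generalized inverse of linear operator in Banach space, Chinese Ann. Math. Ser. B 24 (2003), 509--520.

\bibitem{Xue} Y. Xue, Stable Perturbations of Operators and Related Topics, World Scientific, 2012.

\bibitem{Zip} M. Zippin, Banach spaces with separable duals, Trans. Amer. Math. Soc. 310 (1988), 371--379.

\end{thebibliography}

\end{document}
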